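# Exact Byzantine Fault-Tolerance in Federated Optimization without a Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator must minimize the average convex cost of the non-faulty agents among $N$ agents, up to $f$ of which are Byzantine. Under $2f$-redundancy this is possible in principle. However, the known efficient methods for general convex costs tolerate only a fraction of faults that vanishes with the condition number $L/\mu$ or with the dimension $d$. We remove both dependences.

Suppose that no non-faulty agent's excess cost ever exceeds $C$ times the non-faulty average. The usual assumptions give $C\le L/\mu$, but $C$ can be constant for costs that are nonsmooth or arbitrarily ill-conditioned. We give a protocol, *comparative auditing*, that has exact fault-tolerance whenever $\theta=Cf/(N-f)<1$. This threshold is sharp. Its number of rounds is polynomial in $1/\varepsilon$ and independent of $d$, or alternatively polynomial in $d$ and $\log(1/\varepsilon)$. The degree is of order $p=\log(N/f)/\log(1/\theta)$, and we prove that this order is necessary for all first-order algorithms when $\theta\le 1/2$ and $p$ is large. Without a common minimizer, the protocol attains the approximation ratio $1/(1-\theta)$, which is optimal up to a factor $1-2f/N$.

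**Index Terms:** Federated optimization, Byzantine fault-tolerance, redundancy, oracle complexity.

## I. Introduction

Consider $N$ agents and a trusted coordinator. Agent $i$ holds a convex cost $q^i$ of a variable $x\in\mathbb R^d$. A fixed, unknown set $\mathcal B$ of at most $f$ agents is Byzantine, where $f\ge1$. These agents know all costs and the entire history, and they may send anything. Let $\mathcal H$ be the set of the other agents, and write

$$n=N-f,\qquad q^{\mathcal H}=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}q^i .$$

**Definition 1 (Exact fault-tolerance).** An algorithm has exact fault-tolerance if, whatever the faulty agents do, its outputs converge almost surely to the set of minimizers of $q^{\mathcal H}$.

Gupta and Vaidya [2] identified the property that makes this goal attainable.

**Definition 2 ($2f$-redundancy).** The costs are $2f$-redundant if every sum of at least $N-2f$ non-faulty costs has the same minimizers as $q^{\mathcal H}$.

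Their general algorithm collects entire cost functions and enumerates subsets of agents. For federated learning, Gupta, Doan and Vaidya [1] proposed the much cheaper comparative elimination (CE) filter. Its guarantee requires $L$-smooth costs, a $\mu$-strongly convex average, and

$$\frac f{N-f}\le\frac{\mu}{3L}.\tag{1}$$

Once $L/\mu$ exceeds $N/3$, condition (1) does not allow a single fault. Yet redundancy is unaffected by a linear change of variables, while such a change can make $L/\mu$ arbitrarily large. We ask whether efficient exact fault-tolerance is possible under a condition that shares this invariance.

**Definition 3 ($C$-balance).** Nonnegative costs are $C$-balanced on a set $\mathcal X$, where $C\geq 1$, if

$$q^i(x)\le C\,q^{\mathcal H}(x)\qquad\text{for all }i\in\mathcal H,\ x\in\mathcal X .$$

For exact fault-tolerance we apply this definition to the *excess costs* $q^i-\min q^i$. In the setting of [1], all non-faulty costs have a common minimizer $x^\star$ [2], and so

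$$q^i(x)-q^i(x^\star)\le\frac L2\|x-x^\star\|^2\le\frac L\mu\big(q^{\mathcal H}(x)-q^{\mathcal H}(x^\star)\big).\tag{2}$$

Thus one may always take $C=L/\mu$ there. Conversely, suppose that the excess costs are $C$-balanced, with a common minimizer, $|\mathcal H|=n$ and $Cf<n$. Removing $f$ agents then removes at most a fraction $Cf/n$ of the total excess cost at any point, so $2f$-redundancy holds.

The constant $C$ can be far smaller than $L/\mu$.

- *Ill-conditioned costs.* Give half of the non-faulty agents each of the costs $x_1^2\pm\sqrt\kappa\,x_1x_2+\kappa x_2^2$. Then $L/\mu\ge\kappa$, but $C=3/2$.
- *Heterogeneous data.* Let $q^i$ be the expectation of a common nonnegative loss under a distribution $\pi^i$. If every $\pi^i$ has density at most $C$ with respect to the non-faulty mixture, then the costs are $C$-balanced.
- *Costs that no small committee can minimize.* On the nonnegative orthant of $\mathbb R^n$, let $q^i(x)=(2\bar x-x_i)_+$, where $\bar x$ is the mean coordinate. Here $C=2$, and the only common minimizer is $0$. Still, any $n/2$ agents have a nonzero common minimizer, namely their indicator vector.

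Balance says little about the Euclidean sizes of gradients, so we do not filter gradients. We treat each reported value and gradient as a *claim* that an affine function lies below the sender's cost. An audit either exposes the sender or bounds the claim by a sum of new claims, one from each agent. A false claim can survive only if some faulty agent makes a new claim that is false by a larger amount. Claims are bounded, so this cannot continue for long.

### A. Main Contributions

The results depend on the two numbers

$$\theta=\frac{Cf}{N-f},\qquad p=\frac{\ln(N/f)}{\ln(1/\theta)}=1+\frac{\ln(C+\theta)}{\ln(1/\theta)} .\tag{3}$$

If $C$ is bounded and $\theta$ is bounded away from $1$, then $p$ is bounded, whatever $N$, $f$ and $d$ are.

- **In the deterministic case,** we obtain exact fault-tolerance for all convex Lipschitz costs that have a common minimizer and $C$-balanced excess costs with $\theta<1$. For fixed $C$ and $\theta$, accuracy $\varepsilon$ takes $\tilde O(f\varepsilon^{-p-2})$ rounds in any dimension, or $f\,d^{O(p)}\,\mathrm{polylog}(f/\varepsilon)$ rounds.
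- **In the stochastic case,** the first bound is unchanged, and there is no error floor.
- **Without a common minimizer,** the same protocol approximates the minimum of balanced costs within a factor $1/(1-\theta)$.
- **We prove corresponding lower bounds** for the threshold, the ratio and the exponent. In particular, at $\theta=1/2$, every first-order algorithm needs $N^{\Omega(\log N)}$ oracle calls on instances with $d$ and $1/\varepsilon$ polynomial in $N$.

For example, $C=2$ allows every $f<N/3$. At $f=N/5$, the protocol takes $\tilde O(f\varepsilon^{-4.33})$ rounds.

### B. Related Work

Su and Vaidya [3] initiated the study of Byzantine multi-agent optimization with scalar variables. Following [1], Dutta, Doan and Reed [4] analysed CE for nonconvex costs. Dutta and Doan [5] obtained exact convergence with stochastic gradients, still under (1).

Allouah et al. [6] showed that the breakdown point under $(G,B)$-gradient dissimilarity is at most $1/(2+B^2)$. Gaucher, Dieuleveut and Hendrikx [7] recently gave accelerated and preconditioned methods in that model. These conditions remain Euclidean. In our first example, $B^2\ge\kappa/4$.

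Affine-invariant methods exist, but their tolerance is of order $1/d$. Examples are Byzantine vector consensus [8] and, for linear equations, robust subspace recovery [9]. Another approach samples a short sequence of agents in the hope that all are non-faulty [10]. Our third example shows that, under balance, such a sample need not determine the solution. To our knowledge, no earlier method with polynomial cost tolerates a constant fraction of faults for all $O(1)$-balanced convex costs.

Several ingredients come from elsewhere. The ratio in Definition 3 is a normalized *sensitivity* in the sense of Langberg and Schulman [11]. The output of an audit is an accuracy certificate [12], which we obtain from online gradient descent [13] or from the ellipsoid method [14]. Forcing a liar into further lies is the principle of the sum-check protocol [15], and charging restarts to removed participants is standard in secure computation [16]. Our lower bound uses Sherali–Adams coordinates [17] and hides the solution in a small cap, as in classical oracle lower bounds [18].

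## II. Comparative Auditing under the Byzantine Model

The coordinator knows $f$, $C$ and a compact convex domain $\mathcal X$ of diameter at most $1$. Put $s=C/n$, so that $\theta=sf$.

In round $t$, the coordinator broadcasts a point $y_t\in\mathcal X$. Each agent $i$ reports a value $v^i_t$ and a subgradient $g^i_t$. The coordinator projects these onto $[0,1]$ and the unit ball, respectively. Missing reports, and all reports of eliminated agents, are replaced by $(0,0)$. Define

$$\ell^i_t(x)=v^i_t+\langle g^i_t,x-y_t\rangle,\qquad V_t=\frac1n\sum_{i=1}^Nv^i_t .$$

A *claim* of agent $i$ is a convex combination of its functions $\ell_t^i$. A truthful claim lies below $q^i$, and hence below $Cq^{\mathcal H}$. An audit searches for a violation of this inequality.

**Algorithm 1: Audit of an affine function $\ell$, with tolerance $\delta$**

1. Set $K=\lceil9/\delta^2\rceil$ and $\alpha=1/(3\sqrt K)$, and choose any $y_1\in\mathcal X$.
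2. For $t=1,\dots,K$:
   - Broadcast $y_t$ and form $F_t=\frac1n\sum_i\ell^i_t-\ell/C$.
   - If $F_t(y_t)<-\delta$, stop. The audit *fails*.
   - Otherwise let $y_{t+1}$ be the projection of $y_t-\alpha\nabla F_t$ onto $\mathcal X$.
3. The audit *passes*. Return the $N$ claims $\ell^i=\frac1K\sum_t\ell^i_t$, called its *children*.

We will show that a passed audit certifies

$$\ell\le s\sum_{i=1}^N\ell^i+2C\delta\quad\text{on }\mathcal X,\tag{4}$$

whatever the faulty agents report. Their total weight in (4) is at most $\theta$. This is why a surviving lie must grow by a factor of about $1/\theta$.

**Algorithm 2: Comparative auditing**

1. Repeat the following trial $J$ times.
   - Audit the zero function.
   - For $j=1,\dots,D$, draw an agent uniformly from $\{1,\dots,N\}$ and audit its child from the preceding audit. If this audit fails, eliminate that agent and end the trial.
2. Output the broadcast point $\hat x$ with the smallest $V_t$.

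The coordinator's work per round is $O(Nd)$ operations and one projection.

## III. Main Results

All proofs are in the appendix. The first assumption only fixes a scale.

**Assumption 1.** Each non-faulty cost $q^i:\mathcal X\to[0,1]$ is convex and has, at every point, a subgradient of norm at most $1$.

**Assumption 2.** The non-faulty costs are $C$-balanced on $\mathcal X$, and $\theta<1$.

Write $q^\star=\min_{\mathcal X}q^{\mathcal H}$. When the agents report excess costs and share a minimizer in $\mathcal X$, we have $q^\star=0$. Throughout, $\zeta\in(0,1)$ is a failure probability.

### A. Deterministic Settings

Here non-faulty agents report their values and subgradients of norm at most $1$.

#### 1) Bounds independent of the dimension

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/C$. Put $\rho=C\varepsilon/8$ and run Algorithm 2 with

$$\delta=\frac{(1-\theta)\varepsilon}8,\qquad D=\Big\lceil\frac{\ln(1/\rho)}{\ln(1/\theta)}\Big\rceil,\qquad J=\Big\lceil\frac{2f+8\ln(1/\zeta)}{\rho^{p}}\Big\rceil .$$

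No non-faulty agent is eliminated, and with probability at least $1-\zeta$,

$$q^{\mathcal H}(\hat x)\le\frac{q^\star}{1-\theta}+\varepsilon .\tag{5}$$

The number of rounds is at most

$$R=J(D+1)K=O\!\left(\frac{(f+\ln(1/\zeta))\ln(1/\rho)}{(1-\theta)^3\,\varepsilon^2}\Big(\frac8{C\varepsilon}\Big)^{p}\right).\tag{6}$$

**Remark 1.** If $q^\star=0$, run the protocol with $\varepsilon=2^{-k}/C$ and $\zeta=2^{-k}$ for $k=1,2,\dots$. By the Borel–Cantelli lemma and compactness, the outputs converge almost surely to the set of minimizers. This is exact fault-tolerance.

#### 2) High accuracy

**Theorem 2.** Let Assumptions 1 and 2 hold with $q^\star=0$. Let $\mathcal X$ be a ball of diameter $1$ in dimension $d\ge2$, and let $\varepsilon\in(0,1)$. There is a protocol that, with probability at least $1-\zeta$, returns $\hat x$ with $q^{\mathcal H}(\hat x)\le\varepsilon$ in

$$f\Big(\frac{dC}{1-\theta}\Big)^{O(p)}\ln^5\frac{2f}{\varepsilon\zeta}$$

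rounds. The constant in the exponent is absolute.

**Corollary 1.** Consider the setting of [1], with convex $L$-smooth costs on $\mathbb R^d$, a $\mu$-strongly convex average, and $2f$-redundancy. Let $\kappa=L/\mu$. Let $C\le\kappa$ be any constant for which the excess costs are balanced, and suppose that $f/(N-f)<1/C$.

Given a point within a known distance $r$ of $x^\star$, either theorem, used with $\varepsilon=1/(32\kappa)$, finds a point within $r/2$ of $x^\star$ with probability at least $1-\zeta$.

The condition number therefore no longer restricts the number of faults. It enters only the number of rounds per halving, as $\kappa^{O(p)}$ through Theorem 1 or as $\mathrm{polylog}\,\kappa$ through Theorem 2.

### B. Stochastic Settings

**Assumption 3.** At any point, a non-faulty agent can draw independent unbiased samples of its value and of a subgradient of norm at most $1$. The total variance of a sample is at most $\sigma^2$.

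**Theorem 3.** Under Assumptions 1–3, conclusion (5) holds with probability at least $1-2\zeta$ after the same $R$ rounds, if each agent uses $O\big((1+\sigma^2/\delta^2)\ln(NR/\zeta)\big)$ local samples per round.

**Remark 2.** The proofs allow an error of $\delta/3$ in every non-faulty report. To report its excess cost, an agent therefore needs its own minimum value only to within $\delta/6$. It can estimate this value beforehand by local SGD, without communication.

### C. Lower Bounds

The threshold and the ratio are limited even for a coordinator with unlimited resources.

**Theorem 4.**

(a) If $N>2f$ and $\theta\ge1$, no algorithm has exact fault-tolerance for all $C$-balanced costs with $q^\star=0$.

(b) Let $f$ divide $N$, and let $C>1$ and $\theta<1$. For every algorithm, some instance satisfying Assumptions 1 and 2 has

$$\mathbb E\,q^{\mathcal H}(\hat x)\ge\Big(1-\frac{2f}N\Big)\frac{q^\star}{1-\theta}>0 .$$

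A *first-order algorithm* is any randomized protocol that accesses the costs only through an oracle for values and subgradients at points of $\mathcal X$. We count all oracle calls, including those made in local steps. Communication, memory and other computation are free.

**Theorem 5.** Let $m$ and $k$ be positive integers, let $k$ divide $f$, and let $N=mf$. Let $4/m\le\theta<1$ and $C=\theta(m-1)$. Set

$$\varepsilon=\frac{(\theta/22)^k}{480\,m},$$

and let $\mathcal X$ be a ball of diameter $1$ in dimension $d\ge\varepsilon^{-5}$. Suppose that a first-order algorithm achieves $q^{\mathcal H}(\hat x)\le\varepsilon$ with probability at least $1/2$ on every instance satisfying Assumptions 1 and 2 with $q^\star=0$. Then, in the worst case, its number of oracle calls is at least

$$\varepsilon^2m^k-1=\varepsilon^2\,(480\,m\,\varepsilon)^{-p'}-1,\qquad p'=p\cdot\frac{\ln(1/\theta)}{\ln(22/\theta)} .$$

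**Remark 3.** Fix $m$ and $\theta$, and let $f=k$ grow. Among bounds that are polynomial in $N$, the best dimension-free exponent of $1/\varepsilon$ then lies between $p'-2$ and $p+2$. Here $p'\ge p/6$ for $\theta\le1/2$, and $p'/p\to1$ as $\theta\to0$.

Taking $d=\lceil\varepsilon^{-5}\rceil$ shows that the exponent of $d$ in Theorem 2 must also grow linearly in $p$. Finally, $\theta=1/2$ and $f=k=\lceil\log_2m\rceil$ give the lower bound $N^{\Omega(\log N)}$, with $d$ and $1/\varepsilon$ polynomial in $N$. Hence no filter, combined with any number of local steps, handles all balanced costs at $\theta=1/2$ with a fixed polynomial number of oracle calls.

## Summary

The ratio $\mu/L$ in the conditions for efficient exact fault-tolerance can be replaced by $1/C$, where $C$ compares one non-faulty cost with the average. The resulting threshold is sharp and affine-invariant, and it needs neither smoothness nor strong convexity. The complexity of reaching it is governed by the exponent $p$.

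The protocol uses function values and fixed agent identities. It does not cover $2f$-redundant costs with $Cf\ge N-f$, and when (1) holds, the CE filter is much cheaper. The hard costs in Theorem 5 are nonsmooth, and the exact optimal exponent remains open.

## Appendix: Proofs

Call a non-faulty report *accurate* if its value is within $\delta/3$ of the true value and its vector is within $\delta/3$ of a subgradient of norm at most $1$. The coordinator's projections preserve accuracy. Parts A–C assume only that non-faulty reports are accurate.

Since $\theta<1$ and $C\geq1$, we have $N<2n$ and $p>1$. Every claim is $1$-Lipschitz and satisfies $|\ell|\le2$ on $\mathcal X$.

### A. Two Lemmas on Audits

**Lemma 1.**

(a) A claim $\ell$ of a non-faulty agent $i$ satisfies $\ell\le q^i+2\delta/3$ on $\mathcal X$, and its audit never fails.

(b) A passed audit of a claim satisfies (4). The audit of the zero function always passes, and its children also satisfy (4) with the constant $C\min_tV_t$ in place of $\ell$.

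*Proof.* (a) The bound follows from convexity, accuracy and $\operatorname{diam}\mathcal X\le1$. All reported values are nonnegative and $|\mathcal H|\ge n$, so

$$V_t\ge q^{\mathcal H}(y_t)-\delta/3.\tag{7}$$

By balance, $\ell(y_t)/C\le q^{\mathcal H}(y_t)+2\delta/3$. Hence $F_t(y_t)=V_t-\ell(y_t)/C\ge-\delta$.

(b) We have $\|\nabla F_t\|\le N/n+1\le3$. For $x\in\mathcal X$, since $F_t$ is affine,

$$\|y_{t+1}-x\|^2\le\|y_t-x\|^2-2\alpha\big(F_t(y_t)-F_t(x)\big)+9\alpha^2 .$$

Summing over $t$ gives

$$\frac1K\sum_tF_t(x)\ge\frac1K\sum_tF_t(y_t)-\frac3{\sqrt K}\ge\min_tF_t(y_t)-\delta .$$

For a passed audit, the right side is at least $-2\delta$. Multiplying by $C$ gives (4). For $\ell=0$ we have $F_t(y_t)=V_t\ge0$, and the same display gives the last assertion. ∎

Fix a point $z\in\mathcal X$, and define the *overstatement* of an affine function $\ell$ at $z$ by

$$a(\ell)=\ell(z)-\beta,\qquad\beta=\frac{C\,(q^{\mathcal H}(z)+3\delta)}{1-\theta}.$$

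**Lemma 2.** Suppose that an affine function $\ell$ and claims $\ell^1,\dots,\ell^N$ of the respective agents satisfy (4). Then, for every $\gamma\ge0$,

$$\big(a(\ell)-\theta\gamma\big)_+\le s\sum_{b\in\mathcal B}\big(a(\ell^b)-\gamma\big)_+ .\tag{8}$$

*Proof.* Let $U$ be the right side of (8). For $i\in\mathcal H$, use $\ell^i(z)\le q^i(z)+\delta$. For $b\in\mathcal B$, use $\ell^b(z)\le\beta+\gamma+(a(\ell^b)-\gamma)_+$. Then (4) gives

$$\ell(z)\le s|\mathcal H|\,(q^{\mathcal H}(z)+\delta)+s|\mathcal B|\,(\beta+\gamma)+2C\delta+U .$$

We have $q^{\mathcal H}(z)+\delta\le\beta+\gamma$, $|\mathcal B|\le f$ and $|\mathcal H|+|\mathcal B|=n+f$. Replacing $(|\mathcal H|,|\mathcal B|)$ by $(n,f)$ can therefore only increase the right side. This yields

$$\ell(z)\le C(q^{\mathcal H}(z)+3\delta)+\theta(\beta+\gamma)+U=\beta+\theta\gamma+U .$$

Since $U\ge0$, (8) follows. ∎

### B. Proof of Theorem 1

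Take $z$ to be a minimizer of $q^{\mathcal H}$. Consider one trial, and let $\hat V$ be the smallest $V_t$ in its first audit. Call the trial *good* if $\hat V\le\beta/C+\varepsilon/2$. If some trial is good, then by (7),

$$q^{\mathcal H}(\hat x)\le\frac{q^\star+3\delta}{1-\theta}+\frac\varepsilon2+\frac\delta3\le\frac{q^\star}{1-\theta}+\varepsilon .$$

We show that a trial that is not good eliminates an agent with probability at least $\rho^p$, conditionally on everything up to the end of its first audit.

Let $\ell_0$ be the constant $C\hat V$, so that $a(\ell_0)>C\varepsilon/2=4\rho$. For $j\ge1$, let $\ell_j$ be the claim drawn at step $j$. Define

$$\Phi_j=\left(\frac{\big(a(\ell_j)-2\theta^{D-j}\big)_+}2\right)^p .$$

Since $\theta^D\le\rho$, we have $\Phi_0\ge\rho^p$. Every claim has $a(\ell)\le2$, so $\Phi_j\le1$ for $j\ge1$, and $\Phi_D=0$.

Suppose that $j<D$ and that $\ell_j$ has received children $\ell^i$ satisfying (4). For $j=0$, this holds by Lemma 1(b). Put $u_i=(a(\ell^i)-2\theta^{D-j-1})_+/2$. Lemma 2, Hölder's inequality and the identity $\theta^p=f/N$ give

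$$\Phi_j\le\Big(s\sum_{b\in\mathcal B}u_b\Big)^p\le s^pf^{p-1}\sum_{b\in\mathcal B}u_b^p=\frac1N\sum_{b\in\mathcal B}u_b^p\le\frac1N\sum_{i=1}^Nu_i^p .$$

The next agent is drawn after the children are fixed. The last expression is therefore the conditional expectation of $\Phi_{j+1}$.

Thus $(\Phi_j)$, frozen at the first failed audit, is a submartingale. Its final value is at most $1$, and it is $0$ if no audit fails. Hence an audit fails with probability at least $\Phi_0\ge\rho^p$.

The owner of a failed claim is faulty, by Lemma 1(a). It was not eliminated earlier, because the children of eliminated agents are zero and pass every audit. So at most $f$ trials end in an elimination.

Given the past, each trial is good or ends in an elimination with probability at least $\rho^p$. The number of such trials stochastically dominates a binomial variable with mean $J\rho^p\ge2f+8\ln(1/\zeta)$. By the Chernoff bound, this number exceeds $f$ with probability at least $1-e^{-J\rho^p/8}\ge1-\zeta$. In that event, some trial is good. ∎

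### C. Proof of Theorem 2

Set

$$\delta=\frac{(1-\theta)\varepsilon}{160\,Cd},\qquad W=\frac{4C}{1-\theta},\qquad\Gamma=400\,d^2CW,\qquad D=\Big\lceil\frac{\ln(160d/\varepsilon)}{\ln(1/\theta)}\Big\rceil .$$

We use the standard shallow-cut step [14]. Let $E$ be an ellipsoid with center $c$, let $g\ne0$, and let $\nu=\max_{x\in E}\langle g,x-c\rangle$. Then the set

$$\{x\in E:\langle g,x-c\rangle\le\nu/(2d)\}\tag{9}$$

lies in an explicit ellipsoid of volume at most $e^{-1/(20d)}\operatorname{vol}E$ and diameter at most $d(d^2-1)^{-1/2}\operatorname{diam}E$. We call this step *cutting along $g$*.

**Step 1: a faster audit.** In Algorithm 1, choose the points $y_t$ as centers of ellipsoids, starting from $\mathcal X$. At a center outside $\mathcal X$, cut along a separating direction. At a center inside $\mathcal X$, query it, apply the same failure test, and cut along $\nabla F_t$.

Stop if $\nabla F_t=0$, in which case $F_t\ge-\delta$ everywhere. Otherwise stop when the volume falls below $(\delta/3)^d\operatorname{vol}\mathcal X$. This takes $O(d^2\ln(1/\delta))$ steps.

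In the second case, for each $x\in\mathcal X$, some point $x'$ of $x+\frac\delta3(\mathcal X-x)$ was removed at a query step $t$. Then $F_t(x')\ge F_t(y_t)\ge-\delta$, and so $F_t(x)\ge-2\delta$.

In both cases, $\max_tF_t\ge-2\delta$ on $\mathcal X$. By the minimax theorem, there are convex weights $\lambda_t$ with $\sum_t\lambda_tF_t\ge-2\delta$ on $\mathcal X$. The coordinator finds them without communication and returns the children $\ell^i=\sum_t\lambda_t\ell^i_t$. These satisfy (4), and Lemmas 1(a) and 2 still apply.

**Step 2: the protocol.** The coordinator maintains an outer ellipsoid $E$ with center $c$, initially $\mathcal X$. Write $|\ell|_E=\max_E|\ell|$. Call a claim *central* if $\ell(c)\ge-|\ell|_E/(10d)$.

1. If $c\notin\mathcal X$, cut along a separating direction and repeat this line.
2. Query $c$. If $V\le\varepsilon/2$, output $c$. Otherwise some agent reports a value above $\varepsilon/4$. Take its reported affine function as the *root* $\ell_0$. It is central.
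3. *Test* the root. Put $\Lambda=|\ell_0|_E$, and run $J$ walks of $D$ steps, each starting at $\ell_0$. A step audits the current claim and has three possible outcomes.
   - If the audit fails, eliminate the owner of the claim and return to line 2.
   - If some child is central and has $|\ell^i|_E\ge2\Lambda$, make it the root and begin a new test.
   - Otherwise move to child $i$ with probability proportional to $W\Lambda-\ell^i(c)$.
4. If neither of the first two outcomes interrupts any walk, cut along $\nabla\ell_0$ and return to line 1.

The protocol aborts after more than $I=20d^2\ln(1/\delta)$ outer cuts, or if asked to cut along the zero vector. By (7), any output satisfies $q^{\mathcal H}(c)\le\varepsilon$.

Throughout, $\operatorname{diam}E\le\delta^{-O(1)}$, and every root satisfies $\varepsilon/4\le\Lambda\le2+\operatorname{diam}E$. Each change of root in line 3 at least doubles $\Lambda$. The total number of tests is therefore at most some $S=O((f+I)\ln(1/\delta))$. We take $J=\lceil\Gamma^{5p}\ln(S/\zeta)\rceil$.

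Let $x^\star$ be a minimizer and put $Z=x^\star+\delta(\mathcal X-x^\star)$. By convexity, $q^{\mathcal H}\le\delta$ on $Z$.

**Step 3: a false root is detected.** Suppose that $Z\subseteq E$ and that $\ell_0(z)>\Lambda/(5d)$ for some $z\in Z$. Fix this $z$ at the start of the test. We show that each walk is interrupted with conditional probability at least $\Gamma^{-5p}$.

Our choice of $\delta$ gives $\beta\le\Lambda/(10d)$ and $2C\delta\le\Lambda$. Measure all values in units of $\Lambda$, and put $w(\ell)=W-\ell(c)$.

The root, and every child at an uninterrupted step, either has $|\ell|_E<2$ or is not central. In both cases,

$$w(\ell)\ge W-2\ge W/2,\qquad a(\ell)\le|\ell|_E\le10d\,w(\ell).\tag{10}$$

In particular, the sampling weights are positive.

Consider an uninterrupted step from $\ell$, and write $w=w(\ell)$ and $w_i=w(\ell^i)$. Evaluating (4) at $c$ and using $sN=C+\theta$, we obtain

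$$s\sum_iw_i\le w+(C+\theta-1)W+1\le w+2CW.\tag{11}$$

By (10), the non-faulty agents contribute at least $C(W-2)$ to the left side. Hence

$$s\sum_{b\in\mathcal B}w_b\le w-(1-\theta)W+2C+1\le w.\tag{12}$$

Let $\ell_j$ be the claim reached after $j$ steps, and set

$$\gamma_j=\frac{\theta^{-j}}{20d},\qquad\Phi_j=\left(\frac{(a(\ell_j)-\gamma_j)_+}{w(\ell_j)}\right)^p .$$

Suppose that $\Phi_j>0$ and that the step from $\ell_j$ is uninterrupted. Put $u_i=(a(\ell^i)-\gamma_{j+1})_+$. Conditionally on the children, Hölder's inequality followed by (8), (11) and (12) gives

$$\mathbb E\,\Phi_{j+1}\ge\frac{\sum_{\mathcal B}u_b^p\,w_b^{1-p}}{\sum_iw_i}\ge\frac{\big(s\sum_{\mathcal B}u_b\big)^p}{\big(s\sum_{\mathcal B}w_b\big)^{p-1}\,s\sum_iw_i}\ge\frac{\Phi_j}{1+2CW/w}.$$

Because $\Phi_j>0$, (10) gives $w\ge\max\{W/2,\ \gamma_j/(10d)\}$. The last denominator is therefore at most

$$\chi_j=1+\min\{4C,\Gamma\theta^j\}.$$

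The inequality $\mathbb E\,\Phi_{j+1}\ge\Phi_j/\chi_j$ is trivial when $\Phi_j=0$. Thus $\Phi_j\prod_{l<j}\chi_l$, frozen at an interruption, is a submartingale.

The product of the $\chi_j$ is bounded independently of $\varepsilon$. To see this, let $D_1=\lceil\ln\Gamma/\ln(1/\theta)\rceil$. We have $5C\le(1+C)^3\le(N/f)^3$, and $1/(1-\theta)\le1+1/\ln(1/\theta)\le1+p/\ln2$. Therefore

$$\prod_{j\ge0}\chi_j\le(5C)^{D_1}e^{1/(1-\theta)}\le5C\,\Gamma^{3p}\,12^p\le\Gamma^{4p}.$$

Initially $a(\ell_0)>1/(10d)$ and $w(\ell_0)\le2W$, so $\Phi_0\ge(40dW)^{-p}$. By (10), $\Phi_j\le(10d)^p$ for every $j$. In the present units, every claim has $a(\ell)\le8/\varepsilon\le\gamma_D$, so $\Phi_D=0$. The probability of an interruption is thus at least

$$(40dW)^{-p}\,(10d)^{-p}\,\Gamma^{-4p}\ge\Gamma^{-5p}.$$

**Step 4: conclusion.** Apply a union bound over the tests. With probability at least $1-\zeta$, every root that reaches line 4 while $Z\subseteq E$ satisfies $\ell_0\le\Lambda/(5d)$ on $Z$. Such a root is not constant, since a constant central root equals $\Lambda$.

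Write $\Lambda=|\ell_0(c)|+\nu$, with $\nu$ as in (9) for $g=\nabla\ell_0$. If $\ell_0(c)\ge\Lambda/(5d)$, then $\langle g,z-c\rangle\le0$ on $Z$. Otherwise centrality gives $\nu\ge4\Lambda/5$, and on $Z$ we have

$$\langle g,z-c\rangle\le\frac{3\Lambda}{10d}\le\frac\nu{2d}.$$

In either case the cut preserves $Z\subseteq E$. Since $\operatorname{vol}Z=\delta^d\operatorname{vol}\mathcal X$, there are at most $I$ cuts. The protocol therefore does not abort, and it produces an output.

It uses $O(SJD\,d^2\ln(1/\delta))$ rounds, which is within the stated bound. ∎

### D. Proofs of Corollary 1 and Theorem 3

*Corollary 1.* On the ball of radius $r$ about the given point, each excess cost is at most $2Lr^2$ and has gradient norm at most $2Lr$. Rescale the ball to diameter $1$ and divide the costs by $4Lr^2$. Assumptions 1 and 2 then hold with $q^\star=0$. Accuracy $1/(32\kappa)$ corresponds to an excess cost of at most $\mu r^2/8$. By strong convexity, the distance to $x^\star$ is then at most $r/2$. ∎

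*Theorem 3.* The median-of-means estimator in Euclidean space [18], [19] estimates a mean to within $\delta/3$, with probability $1-\zeta'$, from $O((1+\sigma^2/\delta^2)\ln(1/\zeta'))$ samples of variance at most $\sigma^2$. Let the agents use it with $\zeta'=\zeta/(NR)$.

Couple the execution with one in which every inaccurate non-faulty report is replaced by an exact report. The two executions agree with probability at least $1-\zeta$, and the proof of Theorem 1 applies to the second. ∎

### E. Proof of Theorem 4

In both parts, every agent follows the protocol with the cost assigned below. The distribution of the output is therefore independent of which agents are faulty.

(a) On $[0,1]$, give $f$ agents the cost $x$, another $f$ agents the cost $1-x$, and the rest the cost $0$. Either of the first two groups may be the faulty one. In each case the remaining costs are $(n/f)$-balanced, and $n/f\le C$. The unique minimizer is $0$ in one case and $1$ in the other.

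(b) Form $m=N/f$ groups of $f$ agents. On the probability simplex in $\mathbb R^m$, give group $j$ the cost $c_0+x_j$, where $c_0=(1-\theta)/(C-1)$. If group $b$ is faulty, then

$$q^{\mathcal H}(x)=c_0+\frac{1-x_b}{m-1},\qquad q^\star=c_0 .$$

For $j\ne b$, we have $Cq^{\mathcal H}(x)\ge c_0+(1-\theta)+\theta x_j\ge c_0+x_j$. So the costs are $C$-balanced.

For every $x$, the average of $q^{\mathcal H}(x)$ over $b$ is

$$c_0+\frac1m=\Big(1-\frac{1+\theta}m\Big)\frac{c_0}{1-\theta}.$$

Some $b$ therefore satisfies the claimed inequality. Rescaling the domain and the costs enforces Assumption 1 without changing the ratio. ∎

### F. Proof of Theorem 5

We first construct balanced reference costs whose average is bounded away from zero. For each of $m^k$ faulty sets, we then alter the non-faulty costs inside one small cap so that they acquire a common zero. An algorithm must find that cap. We work in the ball of radius $2$ and rescale at the end.

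**Lemma 3.** Let $u_i$ be finitely many $\Lambda$-Lipschitz functions on $\mathbb R^d$, with average $\bar u$. Suppose that $u_i\le C_0\bar u$ on a nonempty closed convex set $Y$, where $C_0\ge2$. Then the functions $u_i+3\Lambda\operatorname{dist}(\cdot,Y)$ satisfy the same inequality on $\mathbb R^d$. Their average is everywhere at least $\inf_Y\bar u$.

*Proof.* Let $y$ be the projection of $x$ onto $Y$, and let $\Delta=\|x-y\|$. At $x$, the $i$-th new function is at most $u_i(y)+4\Lambda\Delta$. The new average is at least $\bar u(y)+2\Lambda\Delta$. ∎

**Step 1: candidate solutions.** Divide the agents into $km$ groups of size $f/k$, indexed by $(t,a)\in[k]\times[m]$. We call $t$ the *layer* of the group. A *pattern* is a set $T$ of groups with at most one group in each layer. It is *complete* if $|T|=k$. Each of the $m^k$ complete patterns $b$ contains exactly $f$ agents.

Set $\omega_k=1$ and $\omega_j=\frac\theta4\cdot\frac{k-j}k\,\omega_{j+1}$ for $0\le j<k$. Then $\omega_0=(\theta/4)^kk!/k^k\ge(\theta/11)^k$. Put

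$$\tau=\frac{\omega_0}{\theta m},\qquad\Lambda=2^{k/2},\qquad\eta=\frac{\tau^2}{8\Lambda^2}.$$

These satisfy $480\Lambda^2\varepsilon<\tau\le1/16$.

Choose unit vectors $e_T$, one for each of the $(m+1)^k$ patterns, with pairwise inner products at most $\eta$ in absolute value. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability when $d>4k\ln(m+1)/\eta^2$. This condition follows from $d\ge\varepsilon^{-5}$. Define

$$z_b=\frac1\Lambda\sum_{T\subseteq b}e_T,\qquad\varphi_T(x)=\Lambda\langle e_T,x\rangle,\qquad P=\operatorname{conv}\{z_b\}.$$

Then $\|z_b\|\le2$, and

$$\big|\varphi_T(z_b)-\mathbf 1[T\subseteq b]\big|\le2^k\eta\le\tau.\tag{13}$$

**Step 2: reference costs.** Let $\mathcal A_i$ consist of all complete patterns and all patterns that contain the group of agent $i$. Define

$$r^i(x)=\max_{T\in\mathcal A_i}\ \omega_{|T|}\big(\varphi_T(x)-\tau\big)_++3\Lambda\operatorname{dist}(x,P),$$

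and let $\bar r$ be the average of these costs over all $N$ agents.

Take $x=\sum_b\lambda_bz_b\in P$, with convex weights $\lambda_b$, and put $\lambda_T=\sum_{b\supseteq T}\lambda_b$. By (13),

$$\lambda_T-2\tau\le\varphi_T(x)-\tau\le\lambda_T .$$

Let $M=\max_T\omega_{|T|}\lambda_T$, where the maximum is over all patterns. Then $r^i(x)\le M$ for every $i$, and the empty pattern gives $M\ge\omega_0$.

Let $T$ attain this maximum, and suppose first that $|T|=j<k$. For each layer $t$ unused by $T$, the agents of group $(t,a)$ have the pattern $T\cup\{(t,a)\}$ in their family. Moreover, $\sum_a\lambda_{T\cup\{(t,a)\}}=\lambda_T$. Hence

$$\bar r(x)\ge\frac{k-j}{km}\,\omega_{j+1}\lambda_T-2\tau=\frac{4M}{\theta m}-2\tau .$$

If $T$ is complete, then $\bar r(x)\ge M-2\tau$. This implies the same bound, because $\theta m\ge4$.

Since $\tau\le M/(\theta m)$, we conclude that $\bar r(x)\ge2M/(\theta m)$. Thus

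$$r^i\le\frac{\theta m}2\,\bar r,\qquad\bar r\ge2\tau$$

on $P$. By Lemma 3, both inequalities hold on $\mathbb R^d$.

Any $f$ agents therefore carry at most half of the total reference cost. For every set $\mathcal H$ of $n$ agents, this gives $r^{\mathcal H}\ge\frac m{2(m-1)}\bar r$. Consequently,

$$r^i\le C\,r^{\mathcal H},\qquad r^{\mathcal H}\ge\tau\qquad\text{on }\mathbb R^d.\tag{14}$$

**Step 3: planting a common zero.** Fix a complete pattern $b$, declare its agents faulty, and write $z=z_b$. For a non-faulty agent $i$, let $u^i$ be $r^i$ with the term $T=b$ deleted.

No remaining pattern of $\mathcal A_i$ is contained in $b$, so (13) gives $u^i(z)=0$. Also, $u^i=r^i$ wherever $\varphi_b\le\tau$. It remains to restore balance inside the cap $\{\varphi_b>\tau\}$.

Recall that $\operatorname{dist}(x,P)=\max_{\|y\|\le1}\big(\langle y,x\rangle-\max_{x'\in P}\langle y,x'\rangle\big)$. Substituting this formula writes $u^i$ as the maximum of a compact family $\mathcal L_i$ of affine functions. Each $\ell\in\mathcal L_i$ satisfies $\|\nabla\ell\|\le4\Lambda$ and $-13\Lambda\le\ell(z)\le0$. Define

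$$h(x)=\frac{\varphi_b(x)-\tau}{\varphi_b(z)-\tau},\qquad\tilde u^i(x)=\max_{\ell\in\mathcal L_i}\big[\ell(x)-\ell(z)\,h(x)_+\big].$$

We have $h(z)=1$ and $\|\nabla h\|\le2\Lambda$. Since $-\ell(z)\ge0$, the function $\tilde u^i$ is convex and nonnegative. It is $30\Lambda^2$-Lipschitz, it vanishes at $z$, and it equals $r^i$ where $h\le0$.

Suppose that $0<h(x)<1$. The point $x'=(x-h(x)z)/(1-h(x))$ satisfies $h(x')=0$. Every affine $\ell$ satisfies $\ell(x)-\ell(z)h(x)=(1-h(x))\,\ell(x')$. Therefore

$$\tilde u^i(x)=(1-h(x))\,r^i(x').$$

The factor $1-h(x)$ and the point $x'$ do not depend on $i$. By (14) and continuity, the functions $\tilde u^i$ are $C$-balanced on $Y=\{h\le1\}$.

Since $C\ge2$, Lemma 3 shows that the costs

$$q^i=\tilde u^i+90\Lambda^2\operatorname{dist}(\cdot,Y),\qquad i\in\mathcal H,$$

are $C$-balanced on $\mathbb R^d$. They are convex, nonnegative and $120\Lambda^2$-Lipschitz. They vanish at $z$, and they agree with the reference costs on $\{\varphi_b\le\tau\}$.

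Now shrink the ball by a factor of $4$ and divide all costs by $480\Lambda^2$. The resulting instance satisfies Assumptions 1 and 2 with $q^\star=0$. By (14), every point with $\varphi_b<\tau$ has normalized average cost at least $\tau/(480\Lambda^2)>\varepsilon$.

**Step 4: counting caps.** Suppose that a point $x$ with $\|x\|\le2$ satisfies $\varphi_b(x)\ge\tau$ for $A$ complete patterns $b$. Summing over these patterns gives

$$\frac{A\tau}\Lambda\le2\Big\|\sum_be_b\Big\|\le2\sqrt{A+A^2\eta}.$$

By the choice of $\eta$, it follows that $A\le8\Lambda^2/\tau^2\le1/(2\varepsilon^2)$.

Let the oracle return subgradients of least norm, and let each faulty agent follow the protocol with its reference cost. Consider an algorithm that makes at most $Q$ oracle calls on every instance. Fix its random choices and run it on the reference costs, stopping it if it attempts more than $Q$ calls. Its query points and its output lie in at most $(Q+1)/(2\varepsilon^2)$ of the closed caps $\{\varphi_b\ge\tau\}$.

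For every other $b$, the costs of instance $b$ agree with the reference costs in a neighborhood of each query. The execution on that instance is therefore identical, and its output has cost greater than $\varepsilon$.

Averaging over $b$ and over the random choices, the success probability on some instance is at most $(Q+1)/(2\varepsilon^2m^k)$. Success probability $1/2$ thus requires $Q\ge\varepsilon^2m^k-1$.

Finally, $(22/\theta)^k=1/(480m\varepsilon)$ and $m=(22/\theta)^{p'}$, which gives the second form of the bound. ∎
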